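# The Resolution of Sliced Mixture Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sliced mixture Wasserstein (DSMW) distance is a fast substitute for the mixture Wasserstein (MW) distance between Gaussian mixture models (GMMs). It is designed for many components and high dimensions, but its known equivalence to MW keeps both fixed. We determine how small the sliced distance must be to certify that two GMMs are close. For $K$ well-conditioned components in dimension $d\ge2$, the threshold has the exact order $1/(dK)$, without logarithmic factors. Below it, the plans obtained by sorting the slices match almost all mass to nearby components. At the threshold, the mixtures can be a constant distance apart. No separation or lower bound on the weights is assumed, and the rate in $K$ persists for singular covariances. We then show that this rate is universal: every analytic family of slices that separates points resolves measures with $K$ atoms at precision $1/K$. This also settles the resolution of the sliced Wasserstein over Wasserstein distance. The proofs rest on a loss-free bilinear Kakeya-type inequality for curves with tangencies of any finite order, for which we give an elementary proof.

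## 1 Introduction

The MW distance (Chen et al., 2018; Delon & Desolneux, 2020) compares two GMMs by an optimal transport between their components. It needs matrix square roots for every pair of components, followed by a linear program. Piening & Beinert (2025a) avoid both steps. Their sliced mixture Wasserstein (SMW) distance projects the GMMs to lines, and their DSMW distance slices once more, so that only sorting remains. They prove that these distances have the same convergent sequences as MW if the parameters stay in a compact set and the number $K$ of components is fixed. The gain in speed, however, matters when $K$ and $d$ are large. We ask what a small sliced distance guarantees in this regime.

Two obstacles separate this question from its Euclidean analogue. First, there is no inversion formula. A slice sees a covariance only through $\theta^\top\Sigma\,\theta$, and different distributions of covariances can have identical slices. Second, the slices of two distant components can be *tangent* as functions of $\theta$. For instance, take $K$ equally spaced unit vectors $v\in\mathbb R^2$. In every direction, one of the covariances $I+vv^\top$ yields the same variance as $I$ up to $\mathcal O(K^{-2})$. An argument that isolates each component in some slice therefore cannot pass the scale $K^{-2}$. We show that tangencies nevertheless carry little mass up to the scale $K^{-1}$.

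### 1.1 Related Work

**Sliced and Unsliced Distances** For linear slices on $\mathbb R^d$, Hölder comparisons go back to Bonnotte (2013). Sharp and nearly sharp forms are due to Carlier et al. (2025), Niles-Weed & Shkrob (2026), and Zighem (2026). For finitely many atoms, there are Lipschitz comparisons with polynomial factors, see for example Doss et al. (2023) and Dym et al. (2025). These results use linear functionals in all directions of the underlying space, whereas only rank-one functionals of the covariance are available here.

**Slices of Mixtures** Further sliced distances between mixtures are proposed by Nguyen & Mueller (2024), Bonet et al. (2025), and Piening & Beinert (2025b). The last work proves a topological equivalence for measures over measures, again with a fixed number of atoms. Fraiman et al. (2024) show that finitely many exact projections identify a GMM with $K$ components. We are not aware of an earlier comparison with MW that has the correct order in $K$.

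**Tangent Curves** Tangency counting is central to the circular maximal theorem of Wolff (1997) and to its extensions by Pramanik et al. (2022) and Zahl (2023). These works obtain sharp Lebesgue exponents and allow a factor $\delta^{-\epsilon}$ for curves of thickness $\delta$. We need a bilinear estimate without such a factor, but can afford a poor Lebesgue exponent. Our proof borrows the broad–narrow splitting of Bourgain & Guth (2011), the perturbative induction on scales of Guth (2015), and the $L^p$-improving property of curved measures (Littman, 1973; Christ, 1998). For second-order contact, the converse of Pansu's theorem by De Philippis et al. (2022) is a qualitative relative of the spreading mechanism in Section 3.

### 1.2 Contribution

- We bound MW in terms of $dK\cdot\mathrm{DSMW}$ with absolute constants, where $K$ is the *smaller* of the two component numbers. For well-conditioned covariances, the bound is linear outside an arbitrarily small fraction of the mass; see Theorem 4.1.
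- We show that the factor $dK$ is optimal, jointly in $d$ and $K$; see Proposition 4.3 and Corollary 4.4. Bounds independent of $K$ hold on parameter sets of dimension below one and can fail in dimension one; see Corollary 4.5.
- We establish the resolution $1/K$ for every smooth slicing of a compact metric space whose Taylor series separate points; see Theorem 5.1. The rate is optimal for sliced Wasserstein over Wasserstein; see Corollary 5.2.
- All lower bounds on sliced distances come from one overlap inequality for families of curves, Theorem 3.1.

### 1.3 Outline

Section 2 recalls the distances. Section 3 proves the overlap inequality. We apply it to GMMs in Section 4 and to general slicings in Section 5. Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Mixture Wasserstein Distance and Its Slicings

We identify $\mathcal N(m,\Sigma)$ with its parameter $x=(m,\Sigma)\in\mathbb R^d\times\mathrm S_d^+$, where singular covariances are allowed. The set $\mathrm{GMM}_d(K)$ contains the mixtures with at most $K$ components, and $\mathrm{GMM}_d(\infty)$ is the union over $K$. An additional index $P$ restricts the parameters to a set $P$. For $\mu_i=\sum_k\omega_i^k\,\mathcal N(x_i^k)$,

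$$\mathrm{MW}^2(\mu_0,\mu_1):=\min_{\gamma\in\Gamma(\omega_0,\omega_1)}\sum_{k,l}\gamma_{k,l}\,\mathrm W_2^2(x_0^k,x_1^l),$$

where $\Gamma(\omega_0,\omega_1)$ denotes the transport plans between the weights. All integrals over spheres and angles refer to uniform probability measures. With $\pi_\theta(y):=\theta\cdot y$ and

$$p_{\theta,\phi}(m,\Sigma):=(\theta\cdot m)\cos\phi+(\theta^\top\Sigma\,\theta)^{1/2}\sin\phi,\qquad \xi_{\theta,\phi}(\mu_i):=\sum_k\omega_i^k\,\delta_{p_{\theta,\phi}(x_i^k)},$$

the sliced distances are

$$\mathrm{SMW}^2:=\int\mathrm{MW}^2(\pi_{\theta,\sharp}\mu_0,\pi_{\theta,\sharp}\mu_1)\,\mathrm d\theta,\qquad \mathrm{DSMW}^2:=\iint\mathrm W_2^2\big(\xi_{\theta,\phi}(\mu_0),\xi_{\theta,\phi}(\mu_1)\big)\,\mathrm d\theta\,\mathrm d\phi .$$

They are metrics with $\mathrm{DSMW}\le\mathrm{SMW}\le\mathrm{MW}$ (Piening & Beinert, 2025a, Thm 3.1).

The transport inside DSMW is solved by sorting the components along $p_{\theta,\phi}$, with ties broken by index. This gives a *sorting plan* $\gamma^{\theta,\phi}\in\Gamma(\omega_0,\omega_1)$. We write $\bar\gamma$ for its average over $(\theta,\phi)$, an analogue of the expected sliced plan of Liu et al. (2025).

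### 2.2 Distances Between Components

The quantity that slices detect is

$$\rho(x,x'):=\|m-m'\|+\frac{\|\Sigma-\Sigma'\|_F}{\sqrt{\operatorname{tr}\Sigma}+\sqrt{\operatorname{tr}\Sigma'}},$$

with $0/0:=0$. We call $x$ *$\kappa$-conditioned*, $\kappa\geq1$, if $\lambda_{\max}(\Sigma)\le\kappa\,\lambda_{\min}(\Sigma)$. We call it *$R$-bounded* if $\|m\|^2+\operatorname{tr}\Sigma\le R^2$.

**Lemma 2.1.** *If $x,x'$ are $\kappa$-conditioned, then $\mathrm W_2(x,x')\le\sqrt{\kappa d}\,\rho(x,x')$. If they are $R$-bounded, then $\mathrm W_2^2(x,x')\le2\sqrt d\,R\,\rho(x,x')$.*

*Proof.* Driving both Gaussians by the same standard normal vector shows $\mathrm W_2^2\le\|m-m'\|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$. Take orthonormal eigenbases with eigenpairs $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$, and put $c_{ij}:=(e_i\cdot e_j')^2$. Then

$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2=\sum_{i,j}c_{ij}\Big(\sqrt{\lambda_i}-\sqrt{\lambda_j'}\Big)^2,\qquad\|\Sigma-\Sigma'\|_F^2=\sum_{i,j}c_{ij}(\lambda_i-\lambda_j')^2 .$$

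The first claim follows from $\lambda_i\ge\operatorname{tr}\Sigma/(\kappa d)$ and its analogue for $\Sigma'$. For the second, $(\sqrt\lambda-\sqrt{\lambda'})^2\le|\lambda-\lambda'|$, $\sum c_{ij}=d$, and the Cauchy–Schwarz inequality bound the first sum by $\sqrt d\,\|\Sigma-\Sigma'\|_F$. Finally, $\|m-m'\|$ and $\sqrt{\operatorname{tr}\Sigma}+\sqrt{\operatorname{tr}\Sigma'}$ are at most $2R$. □

## 3 Overlap of Tangent Curves

When the slice moves along a path, every component traces a curve. In this section, $\nu_0,\nu_1$ are finitely supported non-negative measures on functions $[0,1]\to\mathbb R$, with total masses $|\nu_0|,|\nu_1|$. Double integrals run over $(t,s)\in[0,1]\times\mathbb R$. We consider the pairs that meet near $(t,s)$ but differ in one of their first $n$ derivatives:

$$\Pi^\delta_{n,M}(t,s):=\frac1{\delta^{2}}(\nu_0\otimes\nu_1)\Big\{(f,g):\ |f(t)-s|\le\delta,\ |g(t)-s|\le\delta,\ \max_{1\le j\le n}|(f-g)^{(j)}(t)|\ge\tfrac1M\Big\}.$$

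**Theorem 3.1.** *Let $n\in\mathbb N$, $M\ge1$, and $q=(1+\epsilon)/2$ with $0<\epsilon<1/(12n^4)$. There is $C=C(n,M,\epsilon)$ such that*

$$\iint(\Pi^\delta_{n,M})^q\le C\,(|\nu_0|\,|\nu_1|)^q$$

*for all $\delta>0$ and all $\nu_0,\nu_1$ supported in $\{\|h\|_{C^{n+1}}\le M\}$.*

For $q=1/2$, this would be the Cauchy–Schwarz inequality. The point is that $q>1/2$ while $C$ is independent of $\delta$. The proof needs two lemmas on a model situation.

### 3.1 Flat Pairs

We call $(\nu_0,\nu_1)$ *$\eta$-flat of order $n$* if $|h^{(n)}-i|\le\eta$ on $[0,1]$ for all $h\in\operatorname{supp}\nu_i$, $i=0,1$. Write $J_th:=(h(t),\dots,h^{(n-1)}(t))$. We identify polynomials of degree below $n$ with $\mathbb R^n$ via $J_0$ and use the maximum norm. For $t\in[0,1]$, the map $J_0P\mapsto J_tP$ preserves volume, and both it and its inverse have norm at most $3$.

Let $1/a\in\mathbb N$. An *$a$-cell* is a pair $Q=(t,P)$ of a time $t\in a\mathbb Z\cap[0,1)$ and a polynomial $P$ of degree below $n$. A curve $h$ *passes through* $Q$ if

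$$|(h-P)^{(j)}(t)|\le2a^{n-j},\qquad0\le j<n .$$

Let $\nu_i(Q)$ be the mass of these curves, and define the weight

$$w(Q):=a\sqrt{\nu_0(Q)\,\nu_1(Q)} .$$

A set of $a$-cells is *thin* if, at each time, every curve passes through at most $5^n$ of them. An example is the grid $\mathcal G_a$ of all cells with $J_tP\in\prod_{j<n}a^{n-j}\mathbb Z$. By Cauchy–Schwarz, its total weight is at most $5^n\sqrt{|\nu_0||\nu_1|}$.

*Magnifying* $Q$ means keeping the curves that pass through $Q$ and replacing each of them by

$$h^Q(y):=a^{-n}(h-P)(t+ay),\qquad y\in[0,1].$$

This preserves $\eta$-flatness and yields $\|J_0h^Q\|\le2$.

Finally, partition $[0,1)\times\mathbb R^n$ into the standard half-open cubes of side $a$. For a set $E$ of $a$-cells, let $V(E)$ be the volume of the union of the cubes that contain an element of $E$. The first lemma says that weight cannot concentrate on a small volume.

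**Lemma 3.2.** *Let $\chi:=1/(2n^2+1)$. For every $a$-flat pair of order $n$ and every finite thin set $E$ of $a$-cells,*

$$\sum_{Q\in E}w(Q)\le C_n\,V(E)^\chi\sqrt{|\nu_0||\nu_1|}.$$

*Proof.* Let $P_h$ be the Taylor polynomial of $h$ at $0$ of degree below $n$. The polynomial $U_t(y):=(y^n-(y-t)^n)/n!$ has degree below $n$ and the same jet $J_t$ as $y^n/n!$. Suppose that $f\in\operatorname{supp}\nu_0$ and $g\in\operatorname{supp}\nu_1$ pass through $(t,P)$. By flatness, $J_t(P_f-P)$ and $J_t(P_g+U_t-P)$ have norm at most $3a$. Hence

$$\|P_f-P\|\le9a,\qquad\|P_g+U_t-P\|\le9a .$$

Put $u_i(P):=a^{-n}\nu_i\{h:\|P_h-P\|\le11a\}$, so that $\int u_i=22^n|\nu_i|$. The map $t\mapsto U_t$ is $1$-Lipschitz. For a cube $B$ and any $(t',P')\in B$, thinness and Cauchy–Schwarz therefore give

$$\sum_{Q\in E\cap B}w(Q)\le5^na^{n+1}\sqrt{u_0(P')\,u_1(P'-U_{t'})}.$$

Define $p\in(1,2)$ by $2/p=1+1/(2n^2)$, so that $\chi=1-p/2$. We average over $B$, sum over the cubes, and apply Hölder's inequality:

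$$\sum_{Q\in E}w(Q)\le5^nV(E)^\chi\Big(\int_0^1\!\!\int_{\mathbb R^n}u_0^{1/p}(P)\,u_1^{1/p}(P-U_t)\,\mathrm dP\,\mathrm dt\Big)^{p/2}.\tag{1}$$

Let $\sigma$ be the law of $U_t$ for uniform $t\in[0,1]$. The coordinates of $U_t$ are non-zero multiples of $t^n,\dots,t$. Van der Corput's estimate for polynomial phases (Stein, 1993, Ch. VIII) thus gives $|\hat\sigma(\xi)|\le C_n(1+|\xi|)^{-1/n}$, and so $\hat\sigma\in L^{2n^2}(\mathbb R^n)$. The conjugate exponent $p'$ satisfies $2/p'+1/(2n^2)=1$. By Plancherel, Hölder, and Hausdorff–Young, the integral in (1) is at most

$$\|\hat\sigma\|_{2n^2}\,\|u_0^{1/p}\|_p\,\|u_1^{1/p}\|_p\le C_n(|\nu_0||\nu_1|)^{1/p}.\qquad\square$$

Applying this lemma at two scales produces a strict gain.

**Lemma 3.3.** *Let $n\ge2$, and let $q,\epsilon$ be as in Theorem 3.1. There is $a\le1/10$, with $1/a\in\mathbb N$, such that every $a$-flat pair of order $n$ satisfies*

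$$a^{1-n\epsilon}\sum_{Q\in\mathcal G_a}\big(\nu_0(Q)\nu_1(Q)\big)^q\le\tfrac12(|\nu_0||\nu_1|)^q .$$

*Proof.* We may assume $|\nu_0|=|\nu_1|=1$ and put $\nu:=\nu_0+\nu_1$. Let $1/b$ be a large integer, and let $a:=b^n$. Constants depend only on $n$.

Assign to $Q=(t,P)\in\mathcal G_a$ a *parent* $Q^*=(t^*,P^*)\in\mathcal G_b$ with $t\in[t^*,t^*+b)$ and $|(P-P^*)^{(j)}(t^*)|\le\frac12b^{n-j}$ for $j<n$. If $h\in\operatorname{supp}\nu$ passes through $Q$, then Taylor's formula yields

$$|(h-P)^{(j)}(t^*)|\le(2nb+1+a)\,b^{n-j}\le\tfrac32b^{n-j}.$$

So $h$ also passes through $Q^*$. Call $Q^*$ *heavy* if $\nu(Q^*)\ge b^{n+1/2}$, and call $Q$ *rich* if $\nu(Q)\ge a^nb^{1/4}$. We claim that

$$\sum_{Q\text{ rich}}w(Q)\le Cb^{\chi/4}.\tag{2}$$

By thinness, there are at most $Cb^{-n-3/2}$ heavy parents. Since $a\le b^{n-j}$, the cubes containing the children of $Q^*$ lie in

$$[t^*,t^*+b)\times\{P:\ |(P-P^*)^{(j)}(t^*)|\le4b^{n-j}\text{ for }j<n\}.$$

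This set has volume $8^nb^{1+n(n+1)/2}\le8^nb^{n+2}$, where we use $n\ge2$. The rich children of heavy parents thus have $V\le Cb^{1/2}$. By Lemma 3.2, their total weight is at most $Cb^{\chi/2}$.

If $Q^*$ is not heavy, its number of rich children is at most

$$5^n\,\frac ba\,\frac{\nu(Q^*)}{a^nb^{1/4}}\le5^n\Big(\frac ba\Big)^{n+1}b^{1/4}.$$

Magnifying $Q^*$ turns them into a thin set of $(a/b)$-cells with $V\le5^nb^{1/4}$ and divides their weights by $b$. The magnified pair is $a$-flat, hence $(a/b)$-flat. By Lemma 3.2, these children have total weight at most $Cb^{\chi/4}w(Q^*)$. Summing over $Q^*$ completes the proof of (2).

Splitting into non-rich and rich cells, we conclude that

$$a^{1-n\epsilon}\sum_Q\big(\nu_0(Q)\nu_1(Q)\big)^q=\sum_Qw(Q)\Big(\frac{\sqrt{\nu_0(Q)\nu_1(Q)}}{a^n}\Big)^\epsilon\le5^nb^{\epsilon/4}+Cb^{\chi/4-n^2\epsilon}.$$

Both exponents are positive because $\chi\ge1/(3n^2)$. It remains to choose $b$ small. □

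### 3.2 The Overlap Inequality

*Proof of Theorem 3.1.* Fix $q$, which is then admissible for all lower orders too. Denote the assertion for order $n$ and all $M$ by $(\mathrm T_n)$. With $N_\nu^\delta(t,s):=\delta^{-1}\nu\{h:|h(t)-s|\le\delta\}$, we also consider the following statement.

$(\mathrm F_n)$ *There is $\eta_n>0$ such that, for every $M\ge2$, the best constant $A(\delta)$ in*

$$\iint(N^\delta_{\nu_0}N^\delta_{\nu_1})^q\le A(\delta)(|\nu_0||\nu_1|)^q,$$

*over all $\eta_n$-flat pairs of order $n$ whose curves satisfy $\|J_0h\|\le M$, is bounded in $\delta>0$.*

These curves are bounded in $C^n$ by some $M'$ depending on $M$. Therefore $A(\delta)\le2(M'+\delta)\delta^{-2q}$, and only small $\delta$ matter. The following three steps prove the theorem by induction.

*Step 1: $(\mathrm F_1)$ holds.* With $\eta_1:=1/4$, we have $(g-f)'\ge1/2$. The vertical $\delta$-neighborhoods of $f$ and $g$ thus intersect in an area of at most $16\delta^2$. This gives $\iint N_{\nu_0}^\delta N_{\nu_1}^\delta\le16|\nu_0||\nu_1|$. For $\delta\le1$, Hölder's inequality on the bounded support yields the claim.

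*Step 2: $(\mathrm F_1),\dots,(\mathrm F_n)$ imply $(\mathrm T_n)$.* Let $\eta:=\min_j\eta_j$. Divide $[0,1]$ into intervals $I=[t_I,t_I+\ell]$ of a fixed length $\ell\le\eta/(8M^2)$. For each $I$ and $1\le j\le n$, classify the curves by rounding $h^{(j)}(t_I)$ to the nearest multiple $c$ of $\eta/(8M)$. Then $|h^{(j)}-c|\le\eta/(4M)$ on $I$.

For $t\in I$, every pair counted by $\Pi_{n,M}^\delta(t,s)$ lies, for some $j$, in a product of classes with $|c_1-c_0|\ge1/(2M)$. The map

$$h\mapsto\Big(y\mapsto\frac{h(t_I+\ell y)-c_0(\ell y)^j/j!}{\ell^j(c_1-c_0)}\Big)$$

turns these two classes into an $\eta$-flat pair of order $j$ with bounded initial jets. It changes $\delta$ and the integral in $(\mathrm F_j)$ by bounded factors. The number of choices of $I,j,c_0,c_1$ is bounded, and $y\mapsto y^q$ is subadditive. Thus $(\mathrm T_n)$ follows.

*Step 3: $(\mathrm T_{n-1})$ implies $(\mathrm F_n)$ for $n\ge2$.* Take $\eta_n:=a$ from Lemma 3.3, and let $\delta<a^n/20$. Suppose that $f(t)$ and $g(t)$ are within $\delta$ of $s$, where $t\in[t_0,t_0+a)$ and $t_0\in a\mathbb Z$.

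If $|(f-g)^{(j)}(t)|\ge a^n/10$ for some $1\le j<n$, the pair is counted by $\Pi^\delta_{n-1,M''}$ with $M'':=\max\{M',10a^{-n}\}$. Otherwise, Taylor's formula gives

$$|(f-g)^{(j)}(t_0)|\le\tfrac3{10}a^n+(1+2a)a^{n-j}\le\tfrac32a^{n-j},\qquad0\le j<n .$$

In this case, both curves pass through the cell of $\mathcal G_a$ obtained by rounding $J_{t_0}f$. Writing $\nu_i|_Q$ for the restriction to the curves through $Q$, we obtain at $(t,s)$

$$N^\delta_{\nu_0}N^\delta_{\nu_1}\le\Pi^\delta_{n-1,M''}+\sum_{Q\in\mathcal G_a\text{ at time }t_0}N^\delta_{\nu_0|_Q}N^\delta_{\nu_1|_Q}.$$

We take $q$th powers and integrate. The first term is controlled by $(\mathrm T_{n-1})$. In the term of $Q=(t_0,P)$, we magnify by substituting $t=t_0+ay$ and $s=P(t)+a^n\tilde s$. The Jacobian is $a^{n+1}$, each density acquires the factor $a^{-n}$, and $\delta$ becomes $\delta/a^n$. This term hence contributes at most

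$$a^{n+1-2nq}A(\delta/a^n)\big(\nu_0(Q)\nu_1(Q)\big)^q .$$

Since $n+1-2nq=1-n\epsilon$, Lemma 3.3 yields

$$A(\delta)\le C+\tfrac12A(\delta/a^n).$$

Iterating, we get $A(\delta)\le2C+\sup_{\delta'\ge a^n/20}A(\delta')<\infty$. □

We use the theorem through the following consequence for transport plans.

**Corollary 3.4.** *For $n\in\mathbb N$ and $M\ge1$, there are $C,c>0$ with the following property. Let $\nu_0,\nu_1$ be supported in $\{\|h\|_{C^{n+1}}\le M\}$, and let $\nu_0$ have at most $K$ atoms. Let $(\gamma_t)_{t\in[0,1]}$ be a measurable family of non-negative measures on pairs, with marginals bounded by $\nu_0$ and $\nu_1$. Then, for all $\delta>0$,*

$$\int_0^1\gamma_t\Big\{|f(t)-g(t)|\le\delta,\ \max_{1\le j\le n}|(f-g)^{(j)}(t)|\ge\tfrac1M\Big\}\,\mathrm dt\le C(K\delta)^c\sqrt{|\nu_0||\nu_1|}.$$

*Proof.* Let $E_{t,s}$ be the set of pairs counted by $\Pi^\delta_{n,M}(t,s)$. Each pair on the left belongs to $E_{t,s}$ for a set of $s$ of length at least $\delta$. The left-hand side is thus at most $\delta^{-1}\iint\gamma_t(E_{t,s})$.

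Classify the curves with $|h(t)-s|\le\delta$ by the cube of side $1/(4M)$ that contains $(h'(t),\dots,h^{(n)}(t))$. If a product $\mathcal A\times\mathcal B$ of classes meets $E_{t,s}$, then all its pairs are counted by $\Pi^\delta_{n,2M}(t,s)$. Hence

$$\gamma_t(\mathcal A\times\mathcal B)\le\sqrt{\nu_0(\mathcal A)\nu_1(\mathcal B)}\le\delta\,\Pi^\delta_{n,2M}(t,s)^{1/2}.$$

There are boundedly many classes, so it remains to estimate $\iint(\Pi^\delta_{n,2M})^{1/2}$. The integrand vanishes outside a set of area $2K\delta$. Hölder's inequality and Theorem 3.1 give the claim with $c=1-1/(2q)$. □

## 4 Resolution for Gaussian Mixtures

### 4.1 Comparison with the Mixture Wasserstein Distance

**Theorem 4.1.** *There are absolute constants $C\ge1$ and $\beta\in(0,\frac12]$ such that the following holds for all $d$ and $K$. Let $\mu_0\in\mathrm{GMM}_d(K)$ and $\mu_1\in\mathrm{GMM}_d(\infty)$, and put*

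$$\mathcal E:=dK\cdot\mathrm{DSMW}(\mu_0,\mu_1).$$

*(i) If all components are $\kappa$-conditioned, then the averaged sorting plan satisfies*

$$\bar\gamma\big\{(k,l):\ \mathrm W_2(x_0^k,x_1^l)>\Lambda\sqrt\kappa\,\mathcal E\big\}\le C\Lambda^{-\beta}\qquad\forall\Lambda>0 .$$

*If moreover $\mathrm W_2(x_0^k,x_1^l)\le\Delta$ for all $k,l$, then $\mathrm{MW}^2(\mu_0,\mu_1)\le C\Delta^2(\sqrt\kappa\,\mathcal E/\Delta)^\beta$.*

*(ii) If all components are $R$-bounded, possibly singular, then $\mathrm{MW}^2(\mu_0,\mu_1)\le CR^2(\mathcal E/R)^\beta$.*

Since $\mathrm{DSMW}\le\mathrm{SMW}$, the same bounds hold for SMW.

For the proof, we use Gaussian directions. Let $G\sim\mathcal N(0,I_d)$ and a uniform angle $\Phi$ be independent. Given $(G,\Phi)$, draw a pair $(X,Y)$ of components from $\gamma^{G/\|G\|,\Phi}$. Then $(X,Y)$ has law $\bar\gamma$. Each of $X$ and $Y$ separately is independent of $(G,\Phi)$, because all sorting plans have the same marginals. By homogeneity of $p_{\theta,\phi}$ in $\theta$,

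$$\mathbb E\,|p_{G,\Phi}(X)-p_{G,\Phi}(Y)|^2=d\cdot\mathrm{DSMW}^2(\mu_0,\mu_1).\tag{3}$$

The next lemma shows that distant components are rarely matched cheaply.

**Lemma 4.2.** *There are absolute constants $C,c>0$ such that, for all $r,\delta>0$,*

$$\mathbb P\big(\rho(X,Y)\ge r,\ |p_{G,\Phi}(X)-p_{G,\Phi}(Y)|\le\delta\big)\le C(K\delta/r)^c .$$

*Proof.* All constants in this proof are absolute. We may assume $K\delta\le r$, and we fix $\tau\in(0,\frac1{10}]$.

*Step 1: A five-parameter family of curves.* Put $a(t):=\cos\tau t$ and $b(t):=\tau^{-1}\sin\tau t$. Consider the convex cone

$$\mathcal C:=\big\{z=(z_1,z_2,\zeta)\in\mathbb R^5:\ \zeta=(s,u,w),\ |u|\le s/10,\ 0\le w\le s/100\big\}.$$

For $z\in\mathcal C$, define on $[0,1]$

$$S_\zeta:=\sqrt{s\,(sa^2+2uab+wb^2)},\qquad Z_z:=z_1a+z_2b+\mathrm iS_\zeta .$$

We claim that, for all $z,\tilde z\in\mathcal C$ and $t\in[0,1]$,

$$\|Z_z-Z_{\tilde z}\|_{C^4}\le C\|z-\tilde z\|,\qquad\|z-\tilde z\|\le C\max_{0\le j\le2}|(Z_z-Z_{\tilde z})^{(j)}(t)|.\tag{4}$$

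On $\mathcal C$, we have $sa^2+2uab+wb^2\ge s/2$. For $s>0$, the function $S_\zeta(t)$ is therefore smooth in $(\zeta,t,\tau)$, up to $\tau=0$, and homogeneous of degree one in $\zeta$. The $\zeta$-gradients of its first four $t$-derivatives, and of $S_\zeta$ itself, are thus uniformly bounded. This proves the first inequality.

Let $\mathcal J$ be the maximum in (4). The Wronskians of $(a,b)$ and of $(a^2,2ab,b^2)$ equal $1$ and $4$, and their matrices have bounded entries. The first gives $|z_i-\tilde z_i|\le C\mathcal J$ for $i=1,2$. We apply the second to $S_\zeta^2-S_{\tilde\zeta}^2=(S_\zeta+S_{\tilde\zeta})(S_\zeta-S_{\tilde\zeta})$ and obtain

$$\|s\zeta-\tilde s\tilde\zeta\|\le C(s+\tilde s)\,\mathcal J .$$

The first coordinate shows $|s-\tilde s|\le C\mathcal J$. If, say, $s\ge\tilde s$, then $s\|\zeta-\tilde\zeta\|\le\|s\zeta-\tilde s\tilde\zeta\|+|s-\tilde s|\,\|\tilde\zeta\|\le Cs\mathcal J$. This proves (4), the case $s=\tilde s=0$ being trivial.

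*Step 2: Random paths of slices.* Let $H\sim\mathcal N(0,I_d)$ and a uniform $T\in[0,1]$ be independent of each other and of $(G,\Phi,X,Y)$. Define $G_0$, $H_0$, and $\Phi_\lambda$ for $\lambda\in\{0,1,2,3\}$ by

$$G=a(T)G_0+\tau b(T)H_0,\qquad H=-\tau b(T)G_0+a(T)H_0,\qquad\Phi=\Phi_\lambda+\lambda T\pmod{2\pi}.$$

By rotation invariance, $G_0$ and $H_0$ are standard normal. For each $\lambda$, the variables $G_0,H_0,\Phi_\lambda,T,X$ are independent, and the same holds with $Y$ in place of $X$. To a component $x=(m,\Sigma)$, we assign

$$z(x):=\Big(G_0\cdot m,\ \tau H_0\cdot m,\ s,\ \frac{\tau\,G_0^\top\Sigma H_0}{s},\ \frac{\tau^2H_0^\top\Sigma H_0}{s}\Big),\qquad s:=(G_0^\top\Sigma\,G_0)^{1/2},$$

where the last two entries are zero if $s=0$.

We use the inequality of Carbery & Wright (2001): a polynomial $h$ of degree at most two in a standard normal vector of any dimension satisfies $\mathbb P(|h|<\tau\|h\|_{L^2})\le C\sqrt\tau$. Recall also that $\mathbb E(H^\top BH)^2=(\operatorname{tr}B)^2+2\|B\|_F^2$ for symmetric $B$. Together with Markov's inequality, this gives the following bounds outside an event of probability $C\sqrt\tau$. The covariances of both $X$ and $Y$ satisfy

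$$100\tau\operatorname{tr}\Sigma\le G_0^\top\Sigma\,G_0\le\tau^{-1}\operatorname{tr}\Sigma,\qquad H_0^\top\Sigma H_0\le\tau^{-1}\operatorname{tr}\Sigma,\tag{5}$$

and, since $H$ is independent of $(X,Y)$,

$$|H\cdot(m_X-m_Y)|\ge\tau\|m_X-m_Y\|,\qquad|H^\top(\Sigma_X-\Sigma_Y)H|\ge\tau\|\Sigma_X-\Sigma_Y\|_F .\tag{6}$$

From (5) and Cauchy–Schwarz, we get $z(X),z(Y)\in\mathcal C$. With $a,b$ evaluated at $T$, we further have

$$\tau H\cdot m=-\tau^2b\,z_1+a\,z_2,\qquad\tau^2H^\top\Sigma H=s\,(\tau^4b^2s-2\tau^2ab\,u+a^2w).$$

The left-hand sides in (6) are therefore at most $C\tau^{-1}\|z(X)-z(Y)\|$ and $C\tau^{-2}(s_X+s_Y)\|z(X)-z(Y)\|$, respectively. Using (5) once more, we arrive at

$$\rho(X,Y)\le C_0\,\tau^{-4}\,\|z(X)-z(Y)\|.\tag{7}$$

*Step 3: Separation of derivatives.* For $z\in\mathcal C$, let

$$F^\lambda_z(t):=\operatorname{Re}\big(\mathrm e^{-\mathrm i(\Phi_\lambda+\lambda t)}Z_z(t)\big).$$

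Under (5), we have $F^\lambda_{z(x)}(T)=p_{G,\Phi}(x)$ for $x=X,Y$. Setting $y_j:=\mathrm e^{-\mathrm i\Phi}(Z_z-Z_{\tilde z})^{(j)}(T)$, we find

$$(F^\lambda_z-F^\lambda_{\tilde z})^{(j)}(T)=\sum_{l=0}^j\binom jl\lambda^l\operatorname{Re}\big((-\mathrm i)^ly_{j-l}\big).$$

For $j\le3$, this is a polynomial of degree at most three in $\lambda$, so its values at $0,1,2,3$ control its coefficients. The constant coefficient is $\operatorname{Re}y_j$, and the linear one is $j\operatorname{Im}y_{j-1}$. These control $y_0,y_1,y_2$. By (4), at least one $\lambda$ satisfies

$$\max_{0\le j\le3}|(F^\lambda_z-F^\lambda_{\tilde z})^{(j)}(T)|\ge c_1\|z-\tilde z\|.\tag{8}$$

*Step 4: Summation over scales.* Put $r_0:=\tau^4r/C_0$. Fix $\lambda$, and condition on $(G_0,H_0,\Phi_\lambda)$. Let $\mathcal A$ be the event that $z=z(X)$ and $\tilde z=z(Y)$ lie in $\mathcal C$, satisfy (8), and obey

$$\|z-\tilde z\|\ge r_0,\qquad|F_z^\lambda(T)-F_{\tilde z}^\lambda(T)|\le\delta .$$

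We show that $\mathbb P(\mathcal A)\le C(K\delta/r_0)^c$. This is trivial unless $\delta<c_1r_0$. In that case, the maximum in (8) is attained at some $j\ge1$ on $\mathcal A$.

Consider the part of $\mathcal A$ where $\ell\le\|z-\tilde z\|<2\ell$, with $\ell=2^ir_0$ and $i\ge0$. Partition $\mathbb R^5$ into cubes $B$ of side $\ell$. If $z\in B$, then $\tilde z$ lies in the concentric cube $B^*$ of side $5\ell$. Fix $z_B\in B\cap\mathcal C$. By (4), the curves $(F^\lambda_z-F^\lambda_{z_B})/\ell$ with $z\in B^*\cap\mathcal C$ are uniformly bounded in $C^4$.

Conditionally, $T$ is uniform, and each of $z(X)$ and $z(Y)$ is independent of $T$. We may therefore apply Corollary 3.4 with $n=3$. Here $\gamma_t$ is the law of the two rescaled curves given $T=t$, restricted to $z\in B\cap\mathcal C$ and $\tilde z\in B^*\cap\mathcal C$. The cube $B$ contributes at most

$$C(K\delta/\ell)^c\sqrt{\mathbb P(z(X)\in B)\,\mathbb P(z(Y)\in B^*)} .$$

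By Cauchy–Schwarz, the square roots sum to at most $5^{5/2}$. The sum over $i$ is geometric, which proves the bound for $\mathcal A$.

Finally, we remove the conditioning, add the four values of $\lambda$, and use (7). The probability in the lemma is at most

$$C\sqrt\tau+C\Big(\frac{K\delta}{\tau^4r}\Big)^c .$$

The choice $\tau:=\frac1{10}(K\delta/r)^{1/5}$ finishes the proof, with a smaller $c$. □

*Proof of Theorem 4.1.* If $\mathrm{DSMW}=0$, then (3) and Lemma 4.2 with $\delta\to0$ show $X=Y$ almost surely. Otherwise, take

$$\delta:=\sqrt{\Lambda d}\;\mathrm{DSMW},\qquad r:=\Lambda K\sqrt d\;\mathrm{DSMW}.$$

Markov's inequality, (3), and Lemma 4.2 give $\mathbb P(\rho(X,Y)>r)\le\Lambda^{-1}+C\Lambda^{-c/2}$. Hence there is $\beta\in(0,\frac12]$ with

$$\mathbb P\big(\sqrt d\,\rho(X,Y)>\Lambda\mathcal E\big)\le C\Lambda^{-\beta}\qquad\forall\Lambda>0 .$$

By Lemma 2.1, this implies the tail bound in (i). Since $\bar\gamma$ is an admissible plan, we also get

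$$\mathrm{MW}^2\le\int_0^\Delta2y\cdot C(\sqrt\kappa\,\mathcal E/y)^\beta\,\mathrm dy\le2C\Delta^2(\sqrt\kappa\,\mathcal E/\Delta)^\beta .$$

In (ii), we have $\mathrm W_2^2(X,Y)\le4R^2$, and Lemma 2.1 gives $\mathbb P(\mathrm W_2^2(X,Y)>y)\le C(2R\mathcal E/y)^\beta$. Integration over $y\in[0,4R^2]$ yields the claim. □

### 4.2 Sharpness

The following example discretizes the identity behind Ásgeirsson's mean value theorem (1937). A circle of covariances and a suitably weighted segment of covariances have the same slices.

**Proposition 4.3.** *For all $d\ge2$ and $K\ge1$, there are $\mu_0,\mu_1\in\mathrm{GMM}_d(K)$ with centered, $3$-conditioned components such that*

$$\tfrac13\le\mathrm W_2(x_0^k,x_1^l)\le1\quad\forall k,l,\qquad\text{but}\qquad\mathrm{DSMW}(\mu_0,\mu_1)\le\mathrm{SMW}(\mu_0,\mu_1)\le\frac{\pi}{dK}.$$

*Proof.* Define

$$\Sigma_0(\psi):=\Big(I_2+\tfrac12\big(\begin{smallmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{smallmatrix}\big)\Big)\oplus I_{d-2},\qquad\Sigma_1(\psi):=\big(1+\tfrac12\cos\psi\big)I_2\oplus I_{d-2},$$

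and let $\mu_i:=\frac1K\sum_{k=1}^K\mathcal N(0,\Sigma_i(2\pi k/K))$. The matrices $\Sigma_0(\psi)$ and $\Sigma_1(\psi')$ commute. Their squared $\mathrm W_2$ distance is thus $(\sqrt{3/2}-y)^2+(\sqrt{1/2}-y)^2$ for some $y\in[\sqrt{1/2},\sqrt{3/2}]$. This lies between $1-\sqrt3/2>1/9$ and $2-\sqrt3<1$.

Write $(\theta_1,\theta_2)=\varrho\,(\cos\alpha,\sin\alpha)$. Then

$$\theta^\top\Sigma_0(\psi)\,\theta=1+\tfrac12\varrho^2\cos(\psi-2\alpha),\qquad\theta^\top\Sigma_1(\psi)\,\theta=1+\tfrac12\varrho^2\cos\psi .$$

A cyclic shift of the indices matches the arguments of the cosines up to $\pi/K$. All variances are at least $1/2$, so matched standard deviations differ by at most $\pi\varrho^2/(2\sqrt2K)$. The claim follows from $\int\varrho^4\,\mathrm d\theta=8/(d(d+2))$. □

In particular, no quantity of smaller order can replace $dK$ in Theorem 4.1(i), whichever plan is used. Combining both results determines the resolution.

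**Corollary 4.4.** *Let $d\ge2$ and $0<r\le\frac13$. Consider all pairs in $\mathrm{GMM}_d(K)$ with $3$-conditioned components and $\mathrm W_2(x_0^k,x_1^l)\le1$ for all $k,l$. With an absolute constant $c>0$,*

$$\frac{c\,r^{2/\beta}}{dK}\le\inf\big\{\mathrm{DSMW}(\mu_0,\mu_1):\ \mathrm{MW}(\mu_0,\mu_1)\ge r\big\}\le\frac{\pi}{dK}.$$

*The same holds for SMW.*

Because the dependence on $K$ is linear, it disappears on parameter sets of dimension below one.

**Corollary 4.5.** *Let $P$ be a set of $R$-bounded parameters. Assume that, for all $r\in(0,1]$, it is covered by at most $Ar^{-s}$ balls of $\mathrm W_2$-radius $r$ centered in $P$. If $s<1$, then*

$$\mathrm{MW}\le C_P\,\mathrm{DSMW}^{(1-s)\beta/2}\qquad\text{on }\mathrm{GMM}_{d,P}(\infty).$$

*For $d\ge2$, there is a compact $P$ with $s=1$ on which no Hölder bound holds.*

*Proof.* Put $r:=\mathrm{DSMW}(\mu_0,\mu_1)$, where we may assume $0<r\le1$. Moving the components of $\mu_0$ to the centers gives $\tilde\mu_0$ with at most $Ar^{-s}$ components and $\mathrm{MW}(\mu_0,\tilde\mu_0)\le r$. Then $\mathrm{DSMW}(\tilde\mu_0,\mu_1)\le2r$. We apply Theorem 4.1(ii) to $(\tilde\mu_0,\mu_1)$ and use the triangle inequality. For the last claim, take the two curves in Proposition 4.3 and let $K\to\infty$. □

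## 5 Beyond Gaussian Mixtures

Theorem 3.1 allows tangencies of any finite order. As a consequence, the rate $1/K$ does not depend on the particular slices.

**Theorem 5.1.** *Let $\mathcal X$ be a compact metric space, and let $\Omega\subset\mathbb R^N$ be open. Let $f_\omega(x)\in\mathbb R$ be smooth in $\omega\in\Omega$, and assume that $f$ and all its $\omega$-derivatives are continuous on $\mathcal X\times\Omega$. Suppose that, at some $\omega_0\in\Omega$, distinct points $x$ have distinct Taylor series of $\omega\mapsto f_\omega(x)$.*

*Then, for every $r>0$, there is $c>0$ with the following property. For all $K$ and all finitely supported probability measures $\mu_0,\mu_1$ on $\mathcal X$, where $\mu_0$ has at most $K$ atoms,*

$$\mathrm W_2(\mu_0,\mu_1)\ge r\quad\Longrightarrow\quad\int_\Omega\mathrm W_1(f_{\omega,\sharp}\mu_0,f_{\omega,\sharp}\mu_1)\,\mathrm d\omega\ge\frac cK .$$

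If $\Omega$ is connected and $f$ is analytic in $\omega$, the condition on the Taylor series merely says that the slices separate points.

*Proof.* The set $\mathcal Z$ of pairs $(x,y)$ at distance at least $r/2$ is compact. For each such pair, some directional derivative of $f_\omega(x)-f_\omega(y)$, possibly of order zero, does not vanish at $\omega_0$. By compactness, there are finitely many unit vectors $v_i$, an order $n\ge1$, and $a,\varrho>0$ such that

$$\max_i\max_{0\le j\le n}\big|\partial_{v_i}^j\big(f_\omega(x)-f_\omega(y)\big)\big|\ge a\qquad\forall(x,y)\in\mathcal Z,\ \omega\in B:=B(\omega_0,\varrho).$$

We may assume that the closed ball of radius $2\varrho$ around $\omega_0$ lies in $\Omega$.

Let $\gamma^\omega$ be the sorting plan of $f_\omega$, and let $\delta<a$. For each $i$, the ball $B$ is contained in a cylinder formed by parallel segments of length $2\varrho$ in direction $v_i$, all inside the larger ball. Along these segments, the curves $\omega\mapsto f_\omega(x)$ are uniformly bounded in $C^{n+1}$. We apply Corollary 3.4 on every segment, integrate over the segments, and sum over $i$. This gives

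$$\int_B\gamma^\omega\big\{(x,y)\in\mathcal Z:\ |f_\omega(x)-f_\omega(y)|\le\delta\big\}\,\mathrm d\omega\le C(K\delta)^{c'},\tag{9}$$

with constants independent of $K,\mu_0,\mu_1$.

If $\mathrm W_2(\mu_0,\mu_1)\ge r$, every plan gives $\mathcal Z$ a mass of at least $2b:=3r^2/(4\operatorname{diam}^2\mathcal X)$. Choose $\delta=c_0/K$ with $c_0<a$ so small that the right-hand side of (9) is at most $b|B|$. Then

$$\int_B\mathrm W_1(f_{\omega,\sharp}\mu_0,f_{\omega,\sharp}\mu_1)\,\mathrm d\omega\ge\delta\,\big(2b|B|-b|B|\big)=\frac{c_0b|B|}K.\qquad\square$$

The space $\mathcal X$ may be infinite-dimensional. Let $\mathcal X=(\mathcal P(\mathbb B),\mathrm W_2)$, where $\mathbb B\subset\mathbb R^d$ is the closed unit ball. The 2-Wasserstein distance over $\mathcal X$ is the *Wasserstein over Wasserstein distance* $\mathbf W$. Its sliced version $\mathbf{SW}$ (Piening & Beinert, 2025b) applies $\pi_{\theta,\sharp}$ to every component, evaluates $\mathbf W$, and takes the quadratic mean over $\theta$.

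**Corollary 5.2.** *Let $d\ge2$, and let $r>0$ be sufficiently small. Over all probability measures on $\mathcal P(\mathbb B)$ with at most $K$ atoms,*

$$\frac{c(d,r)}K\le\inf\big\{\mathbf{SW}(\mu_0,\mu_1):\ \mathbf W(\mu_0,\mu_1)\ge r\big\}\le\frac\pi{dK}$$

*with $c(d,r)>0$.*

*Proof.* For $\|\omega\|<1$, take $f_\omega(x):=\int\mathrm e^{\omega\cdot y}\,\mathrm dx(y)$. Its derivatives at $\omega=0$ are the moments of $x$, which determine $x$. Moreover, $f_\omega(x)$ is an $\mathrm e$-Lipschitz function of $\pi_{\theta,\sharp}x$, where $\theta=\omega/\|\omega\|$. The integral in Theorem 5.1 is therefore at most $\mathrm e\,|\mathbb B|\,\mathbf{SW}$. This gives the lower bound.

For the upper bound, replace each $\mathcal N(0,\Sigma)$ in Proposition 4.3 by the uniform measure on $\frac12\Sigma^{1/2}\mathbb B$. Its projection is a fixed law on $[-1,1]$ dilated by $\frac12(\theta^\top\Sigma\,\theta)^{1/2}$, so the same cyclic matching applies. The components lie in two disjoint compact subsets of $\mathcal X$ that do not depend on $K$. Hence $\mathbf W$ is bounded away from zero. □

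## 6 Conclusion

For well-conditioned mixtures, double slicing reduces the resolution by a factor of order $dK$, and the first slicing already causes the entire loss. A sliced loss of order $1/(dK)$ is compatible with every component being misplaced. A loss of smaller order certifies closeness in MW, and sorting then provides a suitable plan. Only the smaller component number enters, which is the relevant one when a large mixture is compressed.

Our results are sharp in the order of $d$ and $K$ as stated above, but not in the remaining constants. The exponent $\beta$ from the proof is very small. The linear bound in Theorem 4.1(i) discards a small fraction of the mass, and we have not proved the stronger inequality $\mathrm{MW}\le C\sqrt\kappa\,dK\cdot\mathrm{DSMW}$. Whether it holds is open, as is the optimal range of $q$ in Theorem 3.1.
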